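# Spatial Functional Principal Component Analysis on a Regular Grid: Optimal Rates under Smoothness in Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $I$ independent random fields on $[0,1]^d$, $d\ge2$, with independent errors on a common rectangular grid of largest mesh $1/N$. The covariance function may be rough on the diagonal. On each orthant of lags, it is assumed to be $\gamma$-Hölder in the location, the direction of the lag and the $q$th root of its length. Under bounded fourth moments we estimate all eigenvalues and, in $L^2$, eigenspaces with a fixed spectral gap at the rate $I^{-1/2}+\delta_N$. For $q=1$ we have $\delta_N=N^{-\min\{\gamma,(\gamma+d+1)/2\}}$, with an extra factor $\log N$ at $\gamma=d+1$. For Hölder continuous paths and sub-Gaussian errors we also obtain the uniform rate. Matching lower bounds are proved for a simple eigenvalue of fixed index and its eigenfunction, provided the prescribed gap is small enough.

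## 1 Introduction

Images, measurement chips and environmental maps are recorded on a grid, although the quantity behind them varies continuously in space. Functional principal component analysis (FPCA) summarizes a sample of such surfaces by the eigenvalues and eigenfunctions of their covariance operator. The accuracy of this summary is limited by the number of surfaces and by the resolution of the grid. How fine does the grid have to be?

Winzenborg [2011] extended the method of Yao et al. [2005] to $I$ surfaces on an $N\times M$ grid with $M\ge N$. Her Theorem 17 gives the rate $O_P(1/(\sqrt I h^4))$ for eigenvalues and for eigenfunctions of simple eigenvalues, both in $L^2$ and uniformly. The bandwidth has to satisfy $Ih^{12}=O(1)$ and $1/N=O(h^9)$. The rate is therefore at best $I^{-1/6}$, and it needs $N$ of order at least $I^{3/4}$. The proof uses a twice continuously differentiable covariance function, which excludes the spatial Wiener process.

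Later work went in two directions. In the first, the domain is multi-dimensional and the covariance function is globally smooth. Chen and Jiang [2017] obtain the rate $(\log I/I)^{1/2}$ from about $(I/\log I)^{d/4}$ points per subject. Im and Jeon [2026] treat random locations on manifolds. Both papers work with second-order smoothness and simple eigenvalues.

In the second direction the domain is an interval, and optimal rates are known. Belhakem et al. [2021] and Bourarach et al. [2026] study the $L^2$ error on a common grid. Mohammadi and Panaretos [2024] observed that the covariance function of a rough process is often smooth on each side of the diagonal. For smoothness $\gamma$ in this sense, Berger and Holzmann [2024] found the optimal uniform rate for the covariance function. The work closest to ours is Holzmann and Wilk [2026], who transfer this rate to the principal components. They prove that $I^{-1/2}+N^{-\gamma}$ is optimal for eigenvalues. For the uniform error of the eigenfunction of a simple eigenvalue, the term $(\log(IN)/(IN))^{\gamma/(2\gamma+1)}$ has to be added.

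The subject of this paper is the corresponding problem for rough processes in dimension $d\ge2$. In space the diagonal can be approached from a continuum of directions, so we require smoothness $\gamma$ in polar coordinates around it. The radial coordinate is the $q$th root of the length of the lag, where $q\in\mathbb N$. This covers covariance functions that are globally $\gamma$-Hölder. It also covers, for every $\gamma$, the spatial Wiener process, the exponential covariance and Matérn covariances of rational non-integer order. Put

$$
\gamma_*=d+\frac1q,\qquad
\delta_N=\begin{cases}N^{-\gamma}&\gamma<\gamma_*,\\ N^{-\gamma}\log N&\gamma=\gamma_*,\\ N^{-\gamma_*-(\gamma-\gamma_*)/(q+1)}&\gamma>\gamma_*.\end{cases}\tag{1.1}
$$

Under bounded fourth moments, we show that $I^{-1/2}+\delta_N$ is the minimax rate in this class for eigenvalues and for the $L^2$ error of eigenfunctions with a fixed, sufficiently small spectral gap. For Hölder continuous paths and sub-Gaussian errors we determine the uniform minimax rate as well. The upper bounds allow multi-dimensional eigenspaces.

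Thus the one-dimensional grid error $N^{-\gamma}$ persists in this class exactly when $\gamma<\gamma_*$. To our knowledge, this threshold and the rate beyond it are new. They come from the gaps that a lattice leaves next to its rational hyperplanes. We control the total volume of these gaps with the flatness theorem of Khinchine [1948], and we hide a perturbation of the covariance function in them to obtain the lower bound.

The paper has three further sections. Section 2 presents the model, the estimators, an overview of the rates and examples. Section 3 contains the theorems and proofs. Section 4 summarizes the results and discusses their limits.

## 2 Spatial Functional Principal Component Analysis

### 2.1 Theory

Let $d\ge2$ and $T=[0,1]^d$. Let $X$ be a process on $T$ with mean function $\mu$ and continuous covariance function $G$, and put $Z=X-\mu$.

A bounded measurable symmetric kernel $D$ is identified with its integral operator on $L^2(T)$. Besides the operator norm we use the row norm

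$$\|D\|_*=\sup_{s\in T}\int_T|D(s,t)|\,dt .$$

Clearly $\|Df\|_\infty\le\|D\|_*\|f\|_\infty$, and $\|D\|_{op}\le\|D\|_*$ by Schur's test. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ of $G$ are repeated according to their multiplicity. The corresponding orthonormal eigenfunctions are $\rho_1,\rho_2,\dots$, and they are taken to be continuous when $\lambda_k>0$.

Fix $q\in\mathbb N$ and let $S=\{\omega\in[0,1]^d:\omega_1+\dots+\omega_d=1\}$. Every lag $u\in[-1,1]^d$ can be written as

$$u=r^q\,e\omega,\qquad r=|u|_1^{1/q}\in[0,d],\quad e\in\{-1,1\}^d,\quad\omega\in S,\tag{2.1}$$

where $e\omega$ is the componentwise product. To make this unique, take $e_j=1$ if $u_j=0$, and $\omega=(1/d,\dots,1/d)$ if $u=0$. Such coordinates are familiar from singular quadrature (Duffy [1982], Mousavi and Sukumar [2010]).

For $\gamma>0$ let $\ell$ be the largest integer below $\gamma$. The $C^\gamma$ norm of a function is the maximum of the supremum norms of its derivatives up to order $\ell$ and the $(\gamma-\ell)$-Hölder constants of those of order $\ell$.

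**Definition 1** (Smoothness in polar coordinates). A continuous covariance function $G$ belongs to $\mathcal G(\gamma,q,L)$ if for each $e\in\{-1,1\}^d$ there is a function $F_e:\mathbb R^{2d+1}\to\mathbb R$ of $C^\gamma$ norm at most $L$ such that

$$G(s,s+r^qe\omega)=F_e(s,r,\omega)$$

whenever $r\ge0$, $\omega\in S$ and both arguments of $G$ lie in $T$.

By extension and multiplication with a cutoff function, every covariance function in $C^\gamma(T^2)$ belongs to this class for some $L$. For $d=q=1$ the definition would give the class of Berger and Holzmann [2024], up to the value of $L$.

### 2.2 Estimation

Let $N=N_1\le N_2\le\dots\le N_d$ be positive real numbers and put

$$\Lambda=N_1^{-1}\mathbb Z\times\dots\times N_d^{-1}\mathbb Z,\qquad p=N_1\cdots N_d .$$

We observe

$$Y^i_x=X^i(x)+\epsilon^i_x,\qquad i=1,\dots,I,\quad x\in\Lambda\cap(0,1]^d .$$

The $X^i$ are independent copies of $X$. The errors are centered, mutually independent and independent of the $X^i$. Their variances are unknown and may differ. Each result uses some of the following assumptions.

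(a) $G\in\mathcal G(\gamma,q,L)$.

(b) $\mathbb E Z(t)^4\le L'$ and $\mathbb E(\epsilon^i_x)^4\le L'$ for all $t,i,x$.

(c) There are $\alpha>0$ and a random variable $W$ with $\mathbb EW^4\le L'$ such that $|Z(s)|\le W$ and $|Z(s)-Z(t)|\le W|s-t|^\alpha$ for all $s,t$. Moreover, $\mathbb E\exp(y\epsilon^i_x)\le\exp(L'y^2)$ for all $y\in\mathbb R$.

(d) The index set $K=\{k_1,\dots,k_2\}$ satisfies $\lambda_{k_1-1}-\lambda_{k_1}\ge g$ and $\lambda_{k_2}-\lambda_{k_2+1}\ge g$, where $g>0$ and $\lambda_0=\infty$.

Assumption (c) is of the kind used by Holzmann and Wilk [2026]. Nothing is required of $\mu$.

#### 2.2.1 Smoothing methods

To estimate $G(s,t)$ we interpolate in the polar coordinates of the lag $u=t-s$ and smooth in the location $s$. The bandwidth is enlarged until enough lattice lags are available. The use of well-spread nodes to reproduce polynomials is standard in scattered data approximation (Wendland [2005]).

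Consider the polynomials of degree at most $\ell$ on the affine hull of $[0,1]\times S$, and let $J$ be the dimension of this space. Fix points $(v_j,w_j)\in(0,1)\times S$, $j=1,\dots,J$, at which interpolation is uniquely solvable. Fix $\varepsilon\in(0,1/2)$ so small that the cells

$$C_j=[v_j,v_j+\varepsilon]\times\big((1-\varepsilon)w_j+\varepsilon S\big)$$

lie in $(0,1]\times S$ and the interpolation determinant is bounded away from zero on $C_1\times\dots\times C_J$. This is possible by continuity.

Put $\kappa=4q(d+1)^q$ and $b_0=1/(2\kappa)$. For $0<b\le b_0$ and $u$ as in (2.1), define

$$\Phi_{b,u}(v,w)=\big((1-\kappa b)r+bv,\ (1-b)\omega+bw\big).$$

**Definition 2** (Local bandwidth). A number $b\in(0,b_0]$ is *admissible* for $u$ if each set $\Phi_{b,u}(C_j)$ contains a point $(r_j,\eta_j)$ with $z_j:=r_j^qe\eta_j\in\Lambda$. Given a basic bandwidth $h\le b_0$, the *local bandwidth* $b(u)$ is the smallest admissible number among $h,2h,4h,\dots$.

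Lemma 2 shows that $b(u)$ exists for large $N$. Since $\Lambda$ is invariant under sign changes of the coordinates, $b(u)$ depends only on $|u_1|,\dots,|u_d|$.

Now let $b=b(t-s)$. In each cell take the lexicographically first possible $z_j$. Let $a_1,\dots,a_J$ be the interpolation weights, so that $\sum_ja_jP(r_j,\eta_j)=P(r,\omega)$ for every polynomial $P$ of degree at most $\ell$.

For the location, put

$$\theta=(1-\kappa b)^q,\qquad s'=\theta s+(1-\theta)(\tfrac12,\dots,\tfrac12).$$

Round $s'$ down coordinatewise to a point $x_0\in\Lambda$, and let $Q=\Lambda\cap(x_0+[0,b/2]^d)$. Let $m_x$, $x\in Q$, be the weights with which the least squares polynomial of degree $\ell$ on $Q$ is evaluated at $s$.

#### 2.2.2 Estimation of moments

We remove the mean by pairing the subjects. With $n=\lfloor I/2\rfloor$ and $\tilde Y^i=(Y^{2i}-Y^{2i-1})/\sqrt2$, the raw covariances are

$$\hat\Sigma(x,y)=\frac1n\sum_{i=1}^n\tilde Y^i_x\tilde Y^i_y .$$

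They are unbiased for $G(x,y)$ when $x\ne y$. The estimator of the covariance function is

$$\tilde G(s,t)=\sum_{j=1}^J\sum_{x\in Q}a_jm_x\hat\Sigma(x,x+z_j),\qquad \hat G(s,t)=\tfrac12\big(\tilde G(s,t)+\tilde G(t,s)\big).\tag{2.2}$$

We use $c_0/N\le h\le b_0$, where $c_0$ is the constant from Lemma 3.

For uniform rates without assumption (c) we use a *median version*, based on the median-of-means device (see Lugosi and Mendelson [2019]). Put $\gamma_1=\min\{\gamma,1\}$ and $N'=\min\{N,I^{1/\gamma_1}\}$. Keep every $\lfloor N_j/N'\rfloor$th grid point in direction $j$. This gives a grid of the same type whose parameters lie in $[N',2N']$. Split the $n$ pairs into $n'=\lceil(24d/\gamma_1)\log I\rceil$ groups of almost equal size. Replace $\hat\Sigma(x,y)$ by the median of the group averages, and apply (2.2) on the thinned grid with $h=c_0/N'$.

#### 2.2.3 Estimation of functional principal components

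Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the positive eigenvalues of $\hat G$, completed by zeros if necessary. For $\hat\lambda_k>0$, take orthonormal eigenfunctions $\hat\rho_k$, defined at every point by $\hat\rho_k=\hat G\hat\rho_k/\hat\lambda_k$. Otherwise put $\hat\rho_k=0$.

Under (d) we measure the error by

$$\Delta_2=\min\max_{k\in K}\|\hat\rho_k-\rho^*_k\|_2,\qquad\Delta_\infty=\min\max_{k\in K}\|\hat\rho_k-\rho^*_k\|_\infty .$$

The minima run over all orthonormal bases $(\rho_k^*)_{k\in K}$ of the span of $(\rho_k)_{k\in K}$. For a simple eigenvalue this only amounts to choosing the sign. If $K$ belongs to one multiple eigenvalue, every $\rho_k^*$ is an eigenfunction of $G$.

#### 2.2.4 Overview of consistency results

Put

$$h_*=\Big(\frac{\log(Ip)}{Ip}\Big)^{1/(2\gamma+d)}.$$

Theorem 6 gives the following rates.

| Error | Assumptions | Estimator | Rate |
|---|---|---|---|
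| all eigenvalues | (a), (b) | $h=c_0/N$ | $I^{-1/2}+\delta_N$ |
| $\Delta_2$ | (a), (b), (d) | $h=c_0/N$ | $I^{-1/2}+\delta_N$ |
| $\Delta_\infty$ | (a), (c), (d) | $h=\max\{c_0/N,h_*\}$ | $I^{-1/2}+\delta_N+h_*^\gamma$ |
| $\Delta_\infty$ | (a), (b), (d) | median version | $(\log I/I)^{1/2}+\delta_N$ |

By Theorem 9, no estimator improves on the first three rates when $K=\{k\}$ and $g$ is small enough.

The situation of Winzenborg [2011] is contained in the case $d=2$, $\gamma=2$, $q=1$, where $\delta_N=N^{-2}$. Her rate $I^{-1/6}$ is then replaced by $I^{-1/2}$, and $N\ge I^{1/4}$ suffices. In the supremum norm a factor $\sqrt{\log I}$ remains if only fourth moments are assumed.

### 2.3 Example: Spatial Wiener process and Matérn processes

The covariance function of the spatial Wiener process is $\prod_j\min(s_j,t_j)$. For $q=1$ it equals $\prod_j(s_j+\min(e_j,0)r\omega_j)$, which is a polynomial in $(s,r,\omega)$. Hence (a) holds for every $\gamma$. For $d=2$ the eigenvalues with indices $2$ and $3$ coincide, and (d) holds with $K=\{2,3\}$.

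Next let $\beta>0$ with $q\beta\in\mathbb N$. Then $|u|^\beta=r^{q\beta}|\omega|^\beta$ is smooth in $(r,\omega)$ near $[0,d]\times S$. Thus (a) holds for every $\gamma$ for the powered exponential covariance $\exp(-|u|^\beta)$, $\beta\le2$. The same is true for the Matérn covariance of non-integer order $\beta/2$, which has the form $A(|u|^2)+|u|^\beta B(|u|^2)$ with entire functions $A$ and $B$. Sums, products and smooth modulations $f(s)f(t)G(s,t)$ of these examples are covered too.

For all these covariance functions, let $\zeta>0$ be fixed and $N\ge I^\zeta$. If $\gamma$ is chosen large enough, the first three rates in the table are of order $I^{-1/2}$.

## 3 Consistency Results

### 3.1 Landau symbols

Limits are taken as $I,N\to\infty$, with no relation between the two. We write $V=O_P(a_{I,N})$ if, for each $\epsilon>0$, there is a constant $C$ such that $\mathbb P(|V|>Ca_{I,N})\le\epsilon$ for all large $I$ and $N$. This is required uniformly over $N_2,\dots,N_d$ and over all distributions that satisfy the stated assumptions.

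The positive constants $c$ and $C$ may change from line to line. They depend only on $d,q,\gamma,L,L',\alpha,g$, and in Section 3.3 also on $k$ and $\sigma$.

### 3.2 Consistency for spatial FPCA

#### 3.2.1 Lemmata

The dual lattice of $\Lambda$ is $\Lambda^*=N_1\mathbb Z\times\dots\times N_d\mathbb Z$. We need the following classical result, whose constant does not depend on the lattice.

**Lemma 1** (Flatness theorem; Khinchine [1948], see Barvinok [2002, Chapter VII]). *There is a constant $C_d$, depending only on $d$, with the following property. If a compact convex set $B\subset\mathbb R^d$ with non-empty interior contains no point of $\Lambda$, then some $\nu\in\Lambda^*\setminus\{0\}$ satisfies*

$$\max_{z\in B}\nu\cdot z-\min_{z\in B}\nu\cdot z\le C_d .$$

It implies that large local bandwidths are needed only on a small set of lags.

**Lemma 2** (Lemma for the local bandwidth). *Let $N$ be sufficiently large and $1/N\le h\le b_0$. Then $b(u)$ exists for every $u\in[-1,1]^d$, and*

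$$\int_{[-1,1]^d}b(u)^\gamma\,du\le C(h^\gamma+\delta_N).$$

*Proof.* By symmetry we may assume $u\in[0,1]^d$.

*Part A: One inadmissible bandwidth.* Suppose that $b\le b_0$ is not admissible for $u$. Then, for some $j$, the set

$$B=\{\tau^q\eta:(\tau,\eta)\in\Phi_{b,u}(C_j)\}$$

contains no lattice point. The set $\Phi_{b,u}(C_j)$ has the form $[\tau_0,\tau_1]\times(\eta_0+\varepsilon bS)$, where

$$\tau_1-\tau_0=\varepsilon b,\qquad\tau_1\ge r/2+\varepsilon b\ge\varepsilon(r+b).$$

Every point $\eta$ of the small simplex lies in $S$ and satisfies $|\eta-\omega|_1\le2b$.

The set $B$ is the intersection of the cone over this simplex with the slab $\tau_0^q\le z_1+\dots+z_d\le\tau_1^q$. It is therefore convex, and Lemma 1 provides a vector $\nu$. We compare first the two ends of a ray in $B$, and then the vertices of the outer face of $B$. For any $\eta$ in the small simplex this gives

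$$(\tau_1^q-\tau_0^q)\,|\nu\cdot\eta|\le C_d,\qquad\tau_1^q\,\varepsilon b\max_{i,l}|\nu_i-\nu_l|\le C_d .$$

We have $\tau_1^q-\tau_0^q\ge\varepsilon b\tau_1^{q-1}$ and $r+b\le d+1$. Moreover, $\nu\cdot\eta$ is a convex combination of the coordinates of $\nu$. It follows that

$$|\nu|\le\frac C{b(r+b)^q},\qquad|\nu\cdot\omega|\le|\nu\cdot\eta|+2b|\nu|\le\frac C{b(r+b)^{q-1}}.\tag{3.1}$$

Since $|\nu|\ge N$, the first inequality implies $b\le c_1N^{-1/(q+1)}$ for a constant $c_1$. Hence $b(u)$ exists as soon as $2c_1N^{-1/(q+1)}\le b_0$.

*Part B: The volume of the exceptional set.* Since $u=r^q\omega$, (3.1) yields

$$|u|\le r^q\le\frac C{b|\nu|},\qquad\frac{|\nu\cdot u|}{|\nu|}\le\frac{Cr}{b|\nu|}\le\frac C{(b|\nu|)^{1+1/q}}.$$

For a given $\nu$, the lags with these properties lie in a flat cylinder of volume at most $C(b|\nu|)^{-(d-1)-(1+1/q)}=C(b|\nu|)^{-\gamma_*}$. We sum over $\nu$. The series converges because $\gamma_*>d$, and we obtain

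$$\operatorname{vol}\{u:b\text{ is not admissible for }u\}\le C(Nb)^{-\gamma_*}.$$

If $b(u)>h$, then $b(u)/2$ is not admissible. Consequently,

$$\int b(u)^\gamma du\le2^dh^\gamma+CN^{-\gamma_*}\sum_b b^{\gamma-\gamma_*},$$

where $b$ runs through the numbers $2^jh$ in $[1/N,c_1N^{-1/(q+1)}]$. The sum is at most $CN^{\gamma_*-\gamma}$ for $\gamma<\gamma_*$, at most $C\log N$ for $\gamma=\gamma_*$, and at most $CN^{-(\gamma-\gamma_*)/(q+1)}$ for $\gamma>\gamma_*$. This is (1.1). □

Next we show that (2.2) is well defined and stable, also at the boundary of $T$. Let $U=(U_\beta)$ be the vector of monomials in $d$ variables of degree at most $\ell$.

**Lemma 3** (Lemma for covariance estimation). *There is a constant $c_0$ such that the following holds for large $N$, $c_0/N\le h\le b_0$ and all $s,t\in T$, with $b=b(t-s)$.*

1. *For $x\in Q$, the points $x$ and $x+z_j$ are distinct points of the observation grid.*
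2. *We have $\sum_j|a_j|\le C$ and $|Q|\ge p(b/2)^d$. Moreover, $m_x=|Q|^{-1}\sum_\beta A_\beta U_\beta((x-x_0)/b)$ with coefficients $|A_\beta|\le C$ that do not depend on $x$.*
3. *Under (a),*
$$\Big|\sum_j\sum_{x\in Q}a_jm_xG(x,x+z_j)-G(s,t)\Big|\le Cb^\gamma .$$

*Proof.* Take $c_0\ge2$. Then $|x-s'|_\infty\le b$ for $x\in Q$. Put $r'=(1-\kappa b)r$, so that $r'^q\le d$ and $r'<r_j\le r'+b$. In particular $z_j\neq0$, and

$$|z_j-\theta u|_\infty\le(r_j^q-r'^q)+r'^q|\eta_j-\omega|_\infty\le\big(q(d+1)^{q-1}+d\big)b<(\kappa/2-1)b .$$

Since $1-\theta\ge\kappa b$, both $s'$ and $s'+\theta u=\theta t+(1-\theta)(\frac12,\dots,\frac12)$ lie in $[\kappa b/2,1-\kappa b/2]^d$. Hence $x$ and $x+z_j$ lie in $(0,1)^d$. This proves the first claim.

Polynomial interpolation is invariant under the affine map $\Phi_{b,u}$. The $a_j$ are therefore the weights for one node in each $C_j$ and the evaluation point $\Phi_{b,u}^{-1}(r,\omega)=(\kappa r,\omega)$. This point lies in a fixed bounded set, so the $a_j$ are bounded by Cramer's rule.

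The points $(x-x_0)/b$, $x\in Q$, form a product grid in $[0,1/2]^d$. It has at least $p(b/2)^d$ points and mesh at most $1/c_0$. Let $\Xi$ be the average of $UU^T$ over this grid. As the mesh tends to zero, $\Xi$ tends to the positive definite matrix $2^d\int_{[0,1/2]^d}UU^T$. For a sufficiently large $c_0$, the inverse $\Xi^{-1}$ is thus bounded. The second claim follows from $|s-x_0|\le Cb$ and

$$m_x=|Q|^{-1}\,U\big((s-x_0)/b\big)^T\,\Xi^{-1}\,U\big((x-x_0)/b\big).$$

Finally, $G(x,x+z_j)=F_e(x,r_j,\eta_j)$, and $(x,r_j,\eta_j)$ has distance at most $Cb$ from $(s,r,\omega)$. The weights $a_jm_x$ reproduce the Taylor polynomial of degree $\ell$ of $F_e$ at $(s,r,\omega)$. Their absolute sum is bounded, and the Taylor remainder is at most $Cb^\gamma$. □

The last lemma passes from kernels to principal components. Its $L^2$ part is the argument of Davis and Kahan [1970]. The use of the eigenequation for uniform bounds follows Yao et al. [2005], Li and Hsing [2010] and Holzmann and Wilk [2026]. We need a version with the row norm.

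**Lemma 4** (Lemma for eigenanalysis estimation). *Let $G$ be a continuous covariance function with $|G|\le L$. Let $\hat G=G+D$ with a bounded measurable symmetric kernel $D$. Then $\sup_k|\hat\lambda_k-\lambda_k|\le\|D\|_{op}$. Under (d),*

$$\Delta_2\le C\|D\|_{op}\quad\text{if }\|D\|_{op}\le g/4,\qquad\Delta_\infty\le C\|D\|_*\quad\text{if }\|D\|_*\le g/4 .$$

*Proof.* The first claim is Weyl's inequality.

Let $\Pi$ be the orthogonal projection onto the span of $(\rho_k)_{k\in K}$. For $k\in K$ we have $\lambda_k\ge g$. As the trace of $G$ is at most $L$, it follows that $|K|\le L/g$. The bound $\|Gf\|_\infty\le L\|f\|_2$ gives $\|\rho_k\|_\infty\le L/g$, and hence $\|\Pi f\|_\infty\le C\|f\|_2$.

Suppose $\|D\|_{op}\le g/4$. For $k\in K$ put $f_k=(1-\Pi)\hat\rho_k$. The eigenequation gives, at every point of $T$,

$$\hat\lambda_kf_k-Gf_k=(1-\Pi)D\hat\rho_k .\tag{3.2}$$

We have $\hat\lambda_k\ge3g/4$, and $\hat\lambda_k$ has distance at least $3g/4$ from the spectrum of $G$ on the range of $1-\Pi$. Therefore $\|f_k\|_2\le C\|D\|_{op}$.

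Suppose now that $\|D\|_*\le g/4$. The function $\hat\rho_k$ is bounded because $\hat G$ is bounded. From

$$\hat\lambda_k\|\hat\rho_k\|_\infty\le L+\|D\|_*\|\hat\rho_k\|_\infty$$

we obtain $\|\hat\rho_k\|_\infty\le2L/g$. Then (3.2) yields

$$\hat\lambda_k\|f_k\|_\infty\le L\|f_k\|_2+\|D\|_*\|\hat\rho_k\|_\infty+C\|D\|_{op}\le C\|D\|_* .$$

It remains to choose the basis. The matrix $M=(\langle\hat\rho_k,\rho_l\rangle)_{k,l\in K}$ satisfies $MM^T=\mathrm{Id}-(\langle f_k,f_l\rangle)_{k,l}$. Write $M=(MM^T)^{1/2}O$ with an orthogonal matrix $O$. The singular values of $M$ lie in $[0,1]$, so

$$\|M-O\|\le\|\mathrm{Id}-MM^T\|\le\sum_{k\in K}\|f_k\|_2^2\le C\|D\|_{op}.$$

For the orthonormal basis $\rho_k^*=\sum_lO_{kl}\rho_l$ we have $\hat\rho_k-\rho_k^*=f_k+\sum_l(M-O)_{kl}\rho_l$. Both bounds follow. □

#### 3.2.2 Covariance and principal components

**Theorem 5** (Theorem for covariance estimation). *Assume (a). Let $N$ be large and $c_0/N\le h\le b_0$, and put $\vartheta=(\log p/(Iph^d))^{1/2}$.*

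1. *Under (b), $\ \mathbb E\|\hat G-G\|_{op}\le C(I^{-1/2}+h^\gamma+\delta_N)$.*
2. *Under (c), $\ \mathbb E\|\hat G-G\|_*\le C(I^{-1/2}+h^\gamma+\delta_N+\vartheta+\vartheta^2)$.*
3. *Under (b), the median version satisfies $\|\hat G-G\|_*=O_P((\log I/I)^{1/2}+\delta_N)$.*

*Proof.* Let $\bar G$ be the kernel obtained from (2.2) when $\hat\Sigma$ is replaced by $G$. Lemma 3 and $b(u)=b(-u)$ give $|\bar G(s,t)-G(s,t)|\le Cb(t-s)^\gamma$. By Lemma 2,

$$\|\bar G-G\|_*\le C(h^\gamma+\delta_N).\tag{3.3}$$

Furthermore, $\hat G(s,t)-\bar G(s,t)$ is a linear combination of the differences $\hat\Sigma(x,y)-G(x,y)$ with $x\neq y$. Its coefficients are non-random and have bounded absolute sum.

*Part A: The first claim.* Under (b), each of these differences has second moment at most $C/I$. By Minkowski's inequality the same holds for $\hat G(s,t)-\bar G(s,t)$. Integration gives

$$\mathbb E\|\hat G-\bar G\|_{op}^2\le\mathbb E\|\hat G-\bar G\|_{L^2(T^2)}^2\le C/I .$$

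Together with (3.3), this proves the claim.

*Part B: The second claim.* Write $\tilde Y^i_x=\tilde Z^i(x)+\tilde\epsilon^i_x$. These variables satisfy (c) with other constants and with i.i.d. bounds $\tilde W_i$. We split the raw covariances into four kinds of products, as in Berger and Holzmann [2024].

The products $\tilde Z^i(s)\tilde Z^i(t)$ are bounded by $\tilde W_i^2$ and are $\alpha$-Hölder in $(s,t)$ with constant $2\tilde W_i^2$. Their bracketing numbers thus grow polynomially. The bracketing maximal inequality (van der Vaart and Wellner [1996, Theorems 2.7.11 and 2.14.2]) gives

$$\mathbb E\sup_{s,t}\Big|\frac1n\sum_i\tilde Z^i(s)\tilde Z^i(t)-G(s,t)\Big|\le C\Big(\frac{\mathbb E\tilde W_1^4}n\Big)^{1/2}.$$

By Lemma 3, the other products contribute to $\|\hat G-\bar G\|_\infty$ at most $C$ times the largest absolute value of the averages

$$\frac1{n|Q|}\sum_{i=1}^n\sum_{x\in Q}U_\beta\Big(\frac{x-x_0}b\Big)V^i_x .\tag{3.4}$$

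Here $V^i_x$ is $\tilde Z^i(x)\tilde\epsilon^i_{x+z}$, $\tilde\epsilon^i_x\tilde Z^i(x+z)$ or $\tilde\epsilon^i_x\tilde\epsilon^i_{x+z}$, with $z\ne0$. At most $Cp^3$ combinations $(x_0,b,z,\beta)$ occur. The monomials in (3.4) are bounded by one, and $n|Q|\ge cIph^d$.

For the first two choices of $V^i_x$, condition on the processes. Then (3.4) is sub-Gaussian with variance proxy at most $C(n^{-1}\sum_i\tilde W_i^2)/(Iph^d)$. The expected maximum is therefore at most $C\vartheta$.

For the third choice, take a coordinate $l$ with $z_l\ne0$ and split $Q$ according to the parity of $\lfloor x_l/z_l\rfloor$. Within each part the pairs $\{x,x+z\}$ are disjoint. The summands within each part are thus independent, centered and uniformly sub-exponential. By Bernstein's inequality, (3.4) exceeds $y$ in absolute value with probability at most $4\exp(-cIph^d\min\{y^2,y\})$. A union bound shows that the expected maximum is at most $C(\vartheta+\vartheta^2)$.

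The claim now follows from $\|\hat G-\bar G\|_*\le\|\hat G-\bar G\|_\infty$ and (3.3).

*Part C: The third claim.* For $x\neq y$, Chebyshev's inequality shows that each group average lies within $C(n'/I)^{1/2}$ of $G(x,y)$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-n'/8}\le I^{-3d/\gamma_1}$. The thinned grid has at most $CI^{2d/\gamma_1}$ pairs of points. With probability tending to one, we therefore have $\|\hat G-\bar G\|_\infty\le C(\log I/I)^{1/2}$.

On the thinned grid, the bound (3.3) is at most $C\delta_{N'}$. Either $N'=N$, or $\delta_{N'}\le CN'^{-\gamma_1}=C/I$. □

We can now prove the rates for the principal components.

**Theorem 6** (Theorem for eigenanalysis estimation). *Under (a) and (b), the estimator with $h=c_0/N$ satisfies*

$$\sup_{k\in\mathbb N}|\hat\lambda_k-\lambda_k|=O_P(I^{-1/2}+\delta_N).\tag{3.5}$$

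*If (d) holds in addition, then*

$$\Delta_2=O_P(I^{-1/2}+\delta_N),\tag{3.6}$$

*and the median version satisfies*

$$\Delta_\infty=O_P\big((\log I/I)^{1/2}+\delta_N\big).\tag{3.7}$$

*Under (a), (c) and (d), the estimator with $h=\max\{c_0/N,h_*\}$ satisfies*

$$\Delta_\infty=O_P\Big(I^{-1/2}+\delta_N+\Big(\frac{\log(Ip)}{Ip}\Big)^{\gamma/(2\gamma+d)}\Big).\tag{3.8}$$

*Proof.* We have $N^{-\gamma}\le\delta_N$, and $h\ge h_*$ implies $\vartheta\le h_*^\gamma$. Theorem 5 and Markov's inequality therefore give the stated rates for $\|\hat G-G\|_{op}$ and $\|\hat G-G\|_*$, respectively. These rates tend to zero. The conditions of Lemma 4 thus hold with probability tending to one, and the lemma yields (3.5) to (3.8). □

### 3.3 Optimality of the rates

The lower bounds use centered Gaussian processes and normal errors of a fixed variance $\sigma^2>0$. Under (a),

$$\mathbb E(Z(s)-Z(t))^2\le C|s-t|^{\gamma_1/q}.$$

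By Kolmogorov's continuity theorem, these models satisfy (b) and (c) with $\alpha=\gamma_1/(4q)$ and a common constant $L'$. The upper bounds therefore apply to them.

Fix $k\in\mathbb N$. Choose non-negative functions $\phi_1,\dots,\phi_{k+1}\in C_c^\infty((0,1)^d)$ with $L^2$ norm one and disjoint supports. We require that $\phi:=\phi_k$ equals a constant $\phi_0>0$ on a cube $T_0$ with $\int_{T_0}\phi^2\le1/2$. Put

$$\Pi=\phi\otimes\phi,\qquad H=\sum_{l<k}(k+2-l)\,\phi_l\otimes\phi_l .$$

Further, fix a smooth function $f\ge0$ with support in $T_0$ and $\|f\|_2^2=1/4$.

If a function $y$ vanishes outside $T_0$, then $\langle y,\phi\rangle^2\le\|y\|_2^2/2$. Hence

$$\|(1-\Pi)y\|_2\ge|\langle y,\phi\rangle|.\tag{3.9}$$

#### 3.3.1 Lemmata

**Lemma 7** (Lemma for two hypotheses). *Let $G_0$ and $G_0+D$ be continuous covariance functions with $|G_0|\le C$. Suppose that the $k$th eigenpair of $G_0$ is $(1,\phi)$, with gap at least $1/2$. Assume that*

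$$\|D\|_{op}\le C\delta,\qquad|\langle D\phi,\phi\rangle|\ge c\delta,\qquad\|(1-\Pi)D\phi\|_2\ge c\delta .$$

*If $\delta$ is small enough, the $k$th eigenpair $(\lambda,\rho)$ of $G_0+D$ has gap at least $1/4$, and*

$$|\lambda-1|\ge c'\delta,\qquad\min_\pm\|\rho\pm\phi\|_2\ge c'\delta$$

*for a constant $c'>0$ that does not depend on $\delta$.*

*Proof.* Lemma 4 gives the gap and, for a suitable sign of $\rho$, the bound $\|\rho-\phi\|_2\le C\delta$. Projecting the eigenequation yields

$$(\lambda-1)\langle\rho,\phi\rangle=\langle D\phi,\phi\rangle+O(\delta^2),\qquad(\lambda-G_0)(1-\Pi)\rho=(1-\Pi)D\phi+O(\delta^2),$$

where the second remainder is measured in $L^2$. The claims follow because $|\langle\rho,\phi\rangle|\le1$, $\|\lambda-G_0\|_{op}\le C$ and $\|\rho\pm\phi\|_2\ge\|(1-\Pi)\rho\|_2$. □

The next lemma constructs a function that the grid cannot see. Its last property will keep the perturbed kernel positive semi-definite. Only a one-sided bound is claimed there, which is essential for $\gamma=\gamma_*$. In this section a hat on a function of the lag denotes the Fourier transform, $\hat\varphi(\xi)=\int e^{-i\xi\cdot u}\varphi(u)\,du$.

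**Lemma 8** (Lemma for the grid error). *Let $\gamma\ge\gamma_*$ and fix $R_0\in(0,1]$. For large $N$ there is an even smooth function $\varphi\ge0$ on $\mathbb R^d$ with support in $\{|u|\le3R_0\}$ and the following properties. The constants may depend on $R_0$.*

1. *$\varphi$ vanishes on $\Lambda$.*
2. *$c\delta_N\le\int\varphi\le C\delta_N$.*
3. *For each $e$, the function $(r,\omega)\mapsto\varphi(r^qe\omega)$ on $[0,\infty)\times S$ has an extension to $\mathbb R^{d+1}$ with $C^\gamma$ norm at most $C$ and support in a fixed compact set.*
4. *$\hat\varphi(\xi)\le C(1+|\xi|)^{-\gamma_*}$ for all $\xi\in\mathbb R^d$.*

*Proof.* Write $u=(u_1,u')$ with $u'\in\mathbb R^{d-1}$. Choose an even smooth function $\chi\ge0$, not identically zero, with compact support in $\{|v_1|<1,\ 1<|v'|_1<2\}$. Let $R$ run through the numbers $2^jN^{-1/(q+1)}\le R_0$ with $j\ge0$. Then $NR^q\ge1/R\ge1$. Define

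$$\psi(u)=\sum_R(NR^q)^{-\gamma}\chi\Big(\frac{u_1}{R^{q+1}},\frac{u'}{R^q}\Big),\qquad\varphi(u)=(1-\cos2\pi Nu_1)\,\psi(u).$$

The statement about the support and the first property are immediate.

*Part A: The integral.* Put

$$\beta_R=(NR^q)^{-\gamma}R^{qd+1}=N^{-\gamma_*}(NR^q)^{\gamma_*-\gamma}\le N^{-\gamma_*}.$$

A change of variables gives

$$\int\varphi=\sum_R\beta_R\int\big(1-\cos(2\pi NR^{q+1}v_1)\big)\chi(v)\,dv .$$

The function $y\mapsto\int(1-\cos yv_1)\chi(v)\,dv$ is continuous and positive for $y>0$. It tends to $\int\chi$ as $y\to\infty$. It therefore lies between two positive constants for $y\ge2\pi$, and so $\int\varphi$ has the order of $\sum_R\beta_R$.

For $\gamma=\gamma_*$, this sum consists of a number of order $\log N$ of terms $N^{-\gamma_*}$. For $\gamma>\gamma_*$, it is geometric and its largest term is $\delta_N$.

*Part B: Smoothness.* Extend $\varphi(r^qe\omega)$ to all $(r,\omega)$ by the same formula. Multiply it by a fixed smooth function of $\omega$ that equals one on $S$ and has support in $\{1/2<|\omega|_1<2\}$. On the support of the summand with index $R$ we then have

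$$R/2<|r|<6R,\qquad|\omega_1|<2R .$$

Put $r=R\tilde r$ and $\omega_1=R\tilde\omega_1$. Apart from the cutoff and the signs $e_j$, the summand equals

$$(NR^q)^{-\gamma}\big(1-\cos(2\pi NR^{q+1}\tilde r^q\tilde\omega_1)\big)\,\chi(\tilde r^q\tilde\omega_1,\tilde r^q\omega'),$$

and $(\tilde r,\tilde\omega_1,\omega')$ stays in a fixed bounded set. Since $NR^{q+1}\ge1$, every differentiation in the original variables costs at most a factor $CNR^{q+1}/R=CNR^q$. The derivatives of order $j\le\ell+1$ are thus bounded by $C(NR^q)^{j-\gamma}$.

In particular, those of order at most $\ell$ are bounded. An increment of a derivative of order $\ell$ over a distance $y$ is at most

$$C\min\{(NR^q)^{\ell-\gamma},(NR^q)^{\ell+1-\gamma}y\}\le Cy^{\gamma-\ell}.$$

Each point belongs to the supports of at most four summands. The third property follows.

*Part C: The Fourier transform.* With $\zeta_R=(R^{q+1}\xi_1,R^q\xi')$ we have $\hat\psi(\xi)=\sum_R\beta_R\hat\chi(\zeta_R)$. The function $\hat\chi$ is real and satisfies $|\hat\chi(\zeta)|\le C(1+|\zeta|)^{-\gamma_*}$. Since $1+|\zeta_R|\ge R^{q+1}(1+|\xi|)$,

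$$|\hat\psi(\xi)|\le CN^{-\gamma_*}\sum_RR^{-(q+1)\gamma_*}(1+|\xi|)^{-\gamma_*}\le C(1+|\xi|)^{-\gamma_*}.\tag{3.10}$$

Because $\hat\chi(0)>0$, negative terms in $\hat\psi(\xi)$ occur only when $|\zeta_R|\ge c$. Moreover, $|\zeta_{2R}|\ge2|\zeta_R|$. Hence

$$\hat\psi(\xi)\ge-CN^{-\gamma_*}\sum_{R:\,|\zeta_R|\ge c}|\zeta_R|^{-\gamma_*}\ge-CN^{-\gamma_*}.$$

Together with (3.10), this gives

$$\hat\psi(\xi)\ge-C(N+|\xi|)^{-\gamma_*}.\tag{3.11}$$

Finally, with $\xi_0=(2\pi N,0,\dots,0)$,

$$\hat\varphi(\xi)=\hat\psi(\xi)-\tfrac12\hat\psi(\xi-\xi_0)-\tfrac12\hat\psi(\xi+\xi_0).$$

Apply (3.10) to the first term and (3.11) to the other two. The fourth property follows from $N+|\xi|\le(1+2\pi)(N+|\xi\pm\xi_0|)$. □

#### 3.3.2 Principal components

**Theorem 9** (Theorem for the optimality of eigenanalysis estimation). *Fix $d\ge2$, $q,k\in\mathbb N$ and $\gamma,L,\sigma>0$. There are $g_0,c>0$ such that the following holds for $0<g\le g_0$ and all large $I$ and $N$. Let $\mathcal M$ be the set of models with a centered Gaussian process and normal errors of variance $\sigma^2$ that satisfy (a), and (d) with $K=\{k\}$. Then all estimators $\check\lambda$ and $\check\rho$ satisfy*

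$$\sup_{\mathcal M}\mathbb P\big(|\check\lambda-\lambda_k|\ge c(I^{-1/2}+\delta_N)\big)\ge\tfrac14,$$

$$\sup_{\mathcal M}\mathbb P\big(\min_\pm\|\check\rho\pm\rho_k\|_2\ge c(I^{-1/2}+\delta_N)\big)\ge\tfrac14,$$

$$\sup_{\mathcal M}\mathbb P\big(\min_\pm\|\check\rho\pm\rho_k\|_\infty\ge c(I^{-1/2}+\delta_N+h_*^\gamma)\big)\ge\tfrac14 .$$

*Proof.* It suffices to treat each term of the rates separately. A lower bound in $L^2$ is also one in the supremum norm.

All covariance functions below belong to $\mathcal G(\gamma,q,L_1)$ for a fixed $L_1$ and have gap at least $1/4$ at index $k$. The argument works for every noise level. Multiplying the covariance functions by $L/L_1$ then gives the theorem with $g_0=L/(4L_1)$.

We use two standard facts (Tsybakov [2009, Chapter 2]).

- For two hypotheses with Kullback-Leibler divergence at most $1/2$, every test has maximal error probability at least $1/4$.
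- By Fano's inequality, the same holds for $n_*\ge4$ hypotheses with pairwise divergences at most $\frac14\log n_*$.

In both cases, every estimator misses the target by half the separation of the hypotheses with probability at least $1/4$ under one of them. Parts A, B and D adapt the types of hypotheses used in dimension one by Holzmann and Wilk [2026]. Part C is specific to $d\ge2$.

*Part A: The term $I^{-1/2}$.* Let $\delta=c_2I^{-1/2}$ and

$$G_0=H+\Pi+\tfrac12\phi_{k+1}\otimes\phi_{k+1},\qquad D=\delta(\Pi+\phi\otimes\phi_{k+1}+\phi_{k+1}\otimes\phi).$$

The two models differ only in the covariance matrix of the scores of $\phi$ and $\phi_{k+1}$. This matrix is $\operatorname{diag}(1,1/2)$ in the first model and changes by $O(\delta)$. The data depend on the hypothesis only through these scores, so their divergence is at most $CI\delta^2$. This is at most $1/2$ for small $c_2$. Lemma 7 gives a separation of order $I^{-1/2}$.

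*Part B: The term $N^{-\gamma}$.* The function $y(s)=N^{-\gamma}f(s)\sin^2(\pi Ns_1)$ has bounded $C^\gamma$ norm and vanishes on $\Lambda$. Hence

$$G_0=H+\Pi\qquad\text{and}\qquad G_0+D=H+(\phi+y)\otimes(\phi+y)$$

give the same distribution of the data. We have $\|D\|_{op}\le CN^{-\gamma}$ and $D\phi=y+\langle y,\phi\rangle(\phi+y)$. For large $N$, also $\langle y,\phi\rangle\ge cN^{-\gamma}$. By (3.9), Lemma 7 applies with $\delta=N^{-\gamma}$. This gives the term $\delta_N$ for $\gamma<\gamma_*$.

*Part C: The term $\delta_N$ for $\gamma\ge\gamma_*$.* Choose $R_0$ so small that $\int f(s)f(s+u)\,ds\ge1/8$ for $|u|\le3R_0$. Take $\varphi$ from Lemma 8.

The Fourier transform of $\exp(-|u|^{1/q})$ is a multiple of the isotropic stable density of index $1/q$. This density is continuous, positive and asymptotic to a positive multiple of $|\xi|^{-d-1/q}$ (Blumenthal and Getoor [1960]). It is therefore at least $c(1+|\xi|)^{-\gamma_*}$. By the fourth property in Lemma 8, there is a constant $c_3>0$ such that

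$$\exp(-|u|^{1/q})-2c_3\varphi(u)$$

has a non-negative Fourier transform. It is thus a positive semi-definite function. Define

$$\Gamma(s,t)=f(s)f(t)\exp(-|t-s|^{1/q}),\qquad D(s,t)=-c_3f(s)f(t)\varphi(t-s),$$

$$G_0=H+\Pi+(1-\Pi)\Gamma(1-\Pi).$$

In the operator order we have $\Gamma\ge0$ and $\Gamma+2D\ge0$. The trace of $\Gamma$ is $1/4$, and $\Gamma\phi_l=0$ for $l<k$. Hence the $k$th eigenpair of $G_0$ is $(1,\phi)$, with gap at least $3/4$.

For every $y\in L^2(T)$,

$$\langle\Gamma y,y\rangle\le2\langle\Gamma\Pi y,\Pi y\rangle+2\langle\Gamma(1-\Pi)y,(1-\Pi)y\rangle\le2\langle G_0y,y\rangle .$$

It follows that $G_0+D\ge\Gamma/2+D\ge0$. As this kernel is continuous, it is a covariance function.

Next we check (a). The kernel $\Gamma$ is smooth in polar coordinates, because $\exp(-|u|^{1/q})=\exp(-r|\omega|^{1/q})$. The function $\Gamma\phi$ is the product of $f$ and a convolution with $f\phi\in C_c^\infty$, so it is smooth. Hence

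$$(1-\Pi)\Gamma(1-\Pi)-\Gamma=-\phi\otimes\Gamma\phi-\Gamma\phi\otimes\phi+\langle\Gamma\phi,\phi\rangle\Pi$$

is smooth. With the third property in Lemma 8, both $G_0$ and $G_0+D$ lie in $\mathcal G(\gamma,q,L_1)$ for a fixed $L_1$.

The kernel $D$ vanishes at all pairs of grid points, including the diagonal ones. The two models therefore give the same distribution of the data. On the other hand, $\|D\|_{op}\le\|D\|_*\le C\delta_N$ and

$$\langle D\phi,\phi\rangle=-c_3\phi_0^2\int\varphi(u)\int f(s)f(s+u)\,ds\,du\le-c\delta_N .$$

The function $D\phi$ vanishes outside $T_0$. By (3.9), Lemma 7 applies with $\delta=\delta_N$.

*Part D: The term $h_*^\gamma$.* If $h_*<1/N$, then $h_*^\gamma\le\delta_N$ and there is nothing to prove.

Otherwise, fix a smooth function $\chi_0\ge0$, not identically zero, with support in $(0,1)^d$. Choose $n_*\ge ch_*^{-d}$ translates

$$y_j(s)=c_4h_*^\gamma\chi_0\big((s-s_j)/h_*\big)$$

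with disjoint supports in $T_0$. Their $C^\gamma$ norms are bounded. Consider the covariance functions $H+(\phi+y_j)\otimes(\phi+y_j)$.

Their $k$th eigenfunctions are $(\phi+y_j)/\|\phi+y_j\|_2$. The denominators tend to one and do not depend on $j$, because $\phi$ is constant on $T_0$. The eigenfunctions are non-negative. For either choice of signs, any two of them therefore have uniform distance at least $cc_4h_*^\gamma$.

Revealing the scores can only increase the divergence. Given the scores, two hypotheses differ by a normal shift. Each $y_j$ is non-zero at no more than $2^dph_*^d$ grid points. The pairwise divergences are thus at most

$$\frac I{2\sigma^2}\sum_x\big(y_j(x)-y_l(x)\big)^2\le Cc_4^2Iph_*^{2\gamma+d}=Cc_4^2\log(Ip).$$

Since $\log n_*\ge c\log(Ip)$ for large $Ip$, Fano's inequality applies when $c_4$ is small. □

*Remark.* The summand with $R=N^{-1/(q+1)}$ shows that the two kernels in Part C differ by at least $cN^{-\gamma/(q+1)}$ in the supremum norm. This is of larger order than $\delta_N$. For $\gamma\ge\gamma_*$, Theorem 6 can therefore not be derived from a uniform bound on $\hat G-G$, which is the route taken by Winzenborg [2011] and by Holzmann and Wilk [2026].

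## 4 Summary and Discussion

We have determined the minimax rates of spatial FPCA on a rectangular grid for covariance functions that are smooth in polar coordinates. The grid contributes the term $\delta_N$, which depends only on its coarsest direction. Below the threshold $d+1/q$, roughness on the diagonal does not affect this term. Above the threshold, each further derivative improves the exponent by $1/(q+1)$. At the threshold a logarithmic factor is unavoidable.

The results have the following limits.

- They are asymptotic. The constants and the required size of $N$ depend on $\gamma$ and $q$, and we make no claim about small grids.
- The estimator uses $q$ and $\ell$, and the bandwidth in (3.8) also uses $\gamma$. We have not studied data-driven choices.
- The spectral gap is fixed, and the lower bounds concern simple eigenvalues. We do not claim that the logarithm in (3.7) is necessary.
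- For $\gamma\ge\gamma_*$ the lower bound $\delta_N$ refers to the whole class $\mathcal G(\gamma,q,L)$. It is not claimed for the subclass of globally smooth covariance functions.
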